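\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2cm]{geometry}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\renewcommand{\d}{\text{\rm d}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\Var}{\text{\rm Var}\,}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{On the best order size in hindsight for a L\'evy process with secondary jump inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a storage system fed by a spectrally-positive L\'evy process with negative mean, in which $x$ units of secondary work are ordered whenever the system runs empty. The cost consists of a fee per order and the area under a smooth nondecreasing function of the secondary content. Its long-run average is assumed to have a non-degenerate minimum at $x^*$. We ask which order size would have been best for the path actually observed on $[0,t]$. If the input has finite positive variance, this order size is asymptotically normal around $x^*$ at the rate $(t\log t)^{1/4}$, and it saves asymptotically an explicit multiple of $\sqrt{t\log t}$. The limit is still normal, at a slower rate, if the jumps have a regularly varying tail with index in $(-2,-1)$, so that the variance is infinite. Under a moment of order larger than two we also obtain a Gumbel limit theorem for the minimal cost.
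\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60G51; Secondary 60K25, 60G70, 90B05.

\section{Introduction}
The server of a stable M/G/1 queue, or more generally of a storage system driven by a spectrally-positive L\'evy process, has capacity to spare. A classical way of using it \cite{kw91,kw92} is to order $x$ units of low-priority work each time the buffer is exhausted. Let $W^x$ be the resulting workload process and $W$ the workload without such orders, so that $W^x-W$ is the secondary content. Kella and Mandjes \cite{KM} determined the distribution of the area under $h(W^x-W)$ over one cycle. They then charged this area as a holding cost, added a cost $K$ per order, and showed that the long-run average cost is minimized by an economic order quantity $x^*$, which depends on the input only through its mean.

All the processes $W^x$ are functionals of the same input path. Having observed this path on $[0,t]$, one can therefore compute, for every $x>0$, the cost
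\begin{equation}\label{eq:cost0}
\cC_t(x):=K\cdot\#\{\text{orders in }[0,t)\}+\int_0^t h(W^x_u-W_u)\,\d u
\end{equation}
that would have been incurred. Which order size $\hat x_t$ is best in hindsight, and how large is the saving $G_t:=\cC_t(x^*)-\cC_t(\hat x_t)$? The question also arises when $x$ is tuned on historical data or on one long simulation run.

For smooth sample-path optimization problems the standard answer is that $\hat x_t-x^*$ is of order $t^{-1/2}$ and that $G_t$ stays bounded \cite[Ch.~5]{SDR}. Here the answer is different. Let $h$ be nondecreasing and continuously differentiable, with $h'(x^*)>0$. If the input has finite positive variance, we prove that $(t\log t)^{1/4}(\hat x_t-x^*)$ has a normal limit and that $G_t/\sqrt{t\log t}$ tends to an explicit constant. If the jumps have a regularly varying tail of index $-\alpha\in(-2,-1)$, one might expect a limit built from a stable law. We show that the limit is again normal. In both cases the reason is that order sizes which differ by much more than $1/t$ are out of phase during most of $[0,t]$. A single path thus offers polynomially many almost independent trials near $x^*$, and $\hat x_t$ is the winner among them.

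We are not aware of earlier limit laws for $\hat x_t$ or $G_t$. The closest results in inventory theory concern discrete-time models and take the form of bounds. Xie, Ma and Xin \cite{XMX} show that the worst-case generalization error of $(s,S)$ policies grows like the square root of the logarithm of the horizon, up to an iterated logarithm. In \cite{sim} the excess average cost of a policy tuned on one history of length $t$ is shown to be $O(\sqrt{\log t/t})$. Discontinuous criteria are known to produce non-standard rates \cite{KP}, and the competition between a parabola and many noisy evaluations underlies the results of Chia and Glynn \cite{CG} on random search, where the evaluations come from separate simulations. Mathematically, our problem is related to the maximum of the periodogram \cite{DM,MRS}, with a sawtooth in place of the sine. To locate the maximum, however, we need the joint law of the highest peaks in a regime in which no Gaussian approximation is available.

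Section~\ref{S2} describes the model and collects three estimates. Section~\ref{S3} contains the main theorem and derives it from a result on the peaks of a sum of sawtooth functions, which is proved in Section~\ref{S4}. The Gumbel limit is the subject of Section~\ref{S5}, and Section~\ref{S6} works out some consequences for the inventory problem.

\section{Setup and preliminaries}\label{S2}
Limits are taken as $t\to\infty$. The letters $c,C$ denote positive constants that may change from line to line, $U$ is uniform on $(0,1)$, and $\cN$ is standard normal.

\subsection{The model}
Let $X$ be a spectrally-positive L\'evy process with $X_0=0$, $\E\,e^{-\theta X_t}=e^{\varphi(\theta)t}$ and $\mu:=\varphi'(0)=-\E X_1>0$. Put
\[
L_t:=-\inf_{u\le t}X_u,\qquad W_t:=X_t+L_t,\qquad T_y:=\inf\{t\,|\,X_t<-y\}.
\]
Orders of size $x$ are placed at the times $T_0=0,T_x,T_{2x},\ldots$, so that $W^x_t:=X_t+kx$ on $[T_{(k-1)x},T_{kx})$. We use the following facts from \cite[Section 2]{KM}. The process $T$ is a subordinator with $\E\,e^{-\theta T_y}=e^{-\varphi^{-1}(\theta)y}$, we have $T_y\ge t$ if and only if $L_t\le y$, and for bounded Borel $g$
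\begin{equation}\label{eq:LT}
\int_0^{T_y}g(L_u)\,\d u=\int_{(0,y]}g\,\d T.
\end{equation}
Fix $K>0$. The following two assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The function $\chi(\theta):=\varphi(\theta)-\mu\theta$ is positive for $\theta>0$ and regularly varying at zero with index $\alpha\in(1,2]$.
\item[(A2)] The function $h:[0,\infty)\to[0,\infty)$ is nondecreasing and continuously differentiable, and there is an $x^*>0$ with $\int_0^{x^*}yh'(y)\,\d y=\mu K$ and $h'(x^*)>0$.
\end{enumerate}
Assumption (A1) holds with $\alpha=2$ whenever $0<\Var X_1<\infty$. It holds with $\alpha\in(1,2)$ if the tail of the L\'evy measure is regularly varying with index $-\alpha$; cf.\ \cite[Th.~8.1.6]{BGT}.

With $\bar h(x):=\E\,h(xU)$, the long-run average cost is $\cC(x):=\mu K/x+\bar h(x)$ \cite[Section 6]{KM}. Since $x^2\cC'(x)=\int_0^xyh'(y)\,\d y-\mu K$, its unique minimizer is $x^*$. Moreover $\cC(x^*)=h(x^*)$ and $\cC''(x^*)=h'(x^*)/x^*>0$.

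Except at the order epochs we have $W^x_u-W_u=x\lceil L_u/x\rceil-L_u$. In terms of the $1$-periodic mean-zero function $f_x(\theta):=\bar h(x)-h(x(\lceil\theta\rceil-\theta))$, the cost \eq{cost0} therefore reads
\begin{equation}\label{eq:cost}
\cC_t(x)=K\lceil L_t/x\rceil+t\,\bar h(x)-\int_0^tf_x(L_u/x)\,\d u.
\end{equation}
As a function of $x$ this is lower semicontinuous, tends to infinity as $x\downarrow0$, and is nondecreasing on $[L_t,\infty)$. It thus attains its minimum over $(0,\infty)$, and we let $\hat x_t$ be the smallest minimizer.

We call $f:=f_{x^*}$ the {\em sawtooth}. It is nondecreasing on $(0,1]$, with a uniformly continuous derivative, and drops by $D:=h(x^*)-h(0)>0$ just after each integer. In particular,
\begin{equation}\label{eq:one}
f(\theta-y)\ge f(\theta)-Cy\qquad\text{for all }\theta\in{\mathbb R},\ y\ge0.
\end{equation}

\subsection{Normalizing constants}
Call $g:(0,\infty)\to{\mathbb R}$ a {\em test function} if it is piecewise continuous, $|g(a)|\le Ca$, and $g(a)/a^2$ has a finite limit $g_0$ as $a\downarrow0$. Define
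\[
\langle g\rangle:=\frac1{\Gamma(-\alpha)}\int_0^\infty g(a)\,a^{-1-\alpha}\,\d a\quad\text{if }\alpha<2,\qquad \langle g\rangle:=2g_0\quad\text{if }\alpha=2.
\]
Let
\[
\kappa(a):=\log\E\,e^{af(U)},\qquad H(a):=a\kappa'(a)-\kappa(a),\qquad \kappa_\alpha:=\langle\kappa\rangle\in(0,\infty).
\]
Thus $\kappa_2=\Var h(x^*U)$. We have $\langle a\kappa'\rangle=\alpha\kappa_\alpha$ (integrate by parts if $\alpha<2$), and hence $\langle H\rangle=(\alpha-1)\kappa_\alpha$. Choose any $\lambda=\lambda_t>0$ satisfying the first relation below, and define $\sigma_t$ by the second:
\begin{equation}\label{eq:lambda}
t\,\chi(\lambda_t/\mu)\sim\frac{\alpha+1}{2\alpha(\alpha-1)\kappa_\alpha}\log t,\qquad
\sigma_t:=\sqrt{\frac{x^*}{h'(x^*)\,t\lambda_t}}\,.
\end{equation}
In the proofs we also use $n:=\mu t$, $N:=n\sigma_t/(x^*)^2$ and $\Lambda:=\log N$. By regular variation,
\begin{equation}\label{eq:orders}
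\lambda=t^{-1/\alpha+o(1)},\qquad \sigma_t=t^{-(\alpha-1)/(2\alpha)+o(1)},\qquad N=t^{(\alpha+1)/(2\alpha)+o(1)}.
\end{equation}

\subsection{Three estimates}
Let $\Pi$ be the L\'evy measure of $T$, and $\Pi_t$ the image of $n\Pi$ under $w\mapsto\lambda w$. The process $\tilde T_y:=T_y-y/\mu$ is the compensated sum of the jumps of $T$. Its exponent is
\[
\Psi(\theta):=\int(e^{-\theta w}-1+\theta w)\,\Pi(\d w)=\frac\theta\mu-\varphi^{-1}(\theta)=\frac{\chi(\varphi^{-1}(\theta))}{\mu}.
\]
Hence $\Psi$ is regularly varying at zero with index $\alpha$, and $n\Psi(\lambda)\sim\Lambda/((\alpha-1)\kappa_\alpha)$. Since $e^{-a}-1+a\ge\min(a,a^2)/3$, we have for all $\tau>0$
\begin{equation}\label{eq:trunc}
\int\min\left(w/\tau,(w/\tau)^2\right)\Pi(\d w)\le3\Psi(1/\tau).
\end{equation}

\begin{Lemma}\label{Ltaub}
We have $\limsup\Lambda^{-1}\int_{a>A}a\,\Pi_t(\d a)\le CA^{1-\alpha}$ for all $A>0$. For every test function $g$ we have $\Lambda^{-1}\int g\,\d\Pi_t\to\langle g\rangle/\langle H\rangle$.
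\end{Lemma}

\noindent{\it Proof.}
By \eq{trunc} the first integral is at most $3An\Psi(\lambda/A)$, which gives the first claim. Two applications of the monotone density theorem \cite[Section 1.7]{BGT} give $\theta^2\Psi''(\theta)\sim\alpha(\alpha-1)\Psi(\theta)$ as $\theta\downarrow 0$. The Laplace transform of the measure $a^2\Pi_t(\d a)/(n\Psi(\lambda))$ is $\lambda^2\Psi''(\lambda\theta)/\Psi(\lambda)$, which thus tends to $\alpha(\alpha-1)\theta^{\alpha-2}$. So this measure converges vaguely on $[0,\infty)$, to $a^{1-\alpha}\d a/\Gamma(-\alpha)$ if $\alpha<2$ and to a mass $2$ at the origin if $\alpha=2$. Together with the first claim this gives the second.\hfill$\Box$

\begin{Lemma}\label{Lmax}
There is an absolute constant $C$ such that, for Borel functions $g_1,\ldots,g_d$ bounded by one in absolute value and all $y,\tau>0$,
\[
\E\max_{i\le d}\,\sup_{y'\le y}\left|\int_{(0,y']}g_i\,\d\tilde T\right|\le C\tau\big(\log(2d)+y\Psi(1/\tau)\big).
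\]
\end{Lemma}

\noindent{\it Proof.}
By \eq{trunc}, the compensated sum of the jumps larger than $\tau$ has expected total variation at most $6\tau y\Psi(1/\tau)$ on $[0,y]$. For the other jumps we apply the maximal inequality to the exponential martingales with integrands $\pm g_i/\tau$, using \eq{trunc} and $e^a-1-a\le a^2$ for $|a|\le1$. Their contribution to the maximum exceeds $\tau u$ with probability at most $2d\exp(-u+3y\Psi(1/\tau))$. Now integrate the minimum of this bound and one over $u$.\hfill$\Box$

\medskip

Let $R(y):=\int_0^1f(\theta)f(\theta+y)\,\d\theta$ and $\varrho(y):=\int_0^1R(yv)\,\d v$. Then $\varrho$ is the covariance function of the stationary process $y\mapsto f(U+yU')$, with $U'$ an independent copy of $U$.

\begin{Lemma}\label{Lcov}
For $s,s'\ge1$,
\[
\left|\int_0^1f(sv)f(s'v)\,\d v-\varrho(s'-s)\right|\le C\,\frac{1+|s'-s|}{s}.
\]
Moreover $\varrho(0)-\varrho(y)=D^2|y|/4+O(y^2)$ as $y\to0$. For all $y\ne0$ we have $|\varrho(y)|\le C/|y|$ and $\varrho(0)-\varrho(y)\ge c\min(|y|,1)$.
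\end{Lemma}

\noindent{\it Proof.}
Put $y=s'-s$ and cut $[0,1]$ into intervals of length $1/s$ and a shorter remainder. On the interval starting at $v_0$, replace $f(sv+yv)$ by $f(sv+yv_0)$. This changes the integrand by $O(|y|/s)$, except on a fraction $O(|y|/s)$ of the interval. The average over the interval is therefore $R(yv_0)+O(|y|/s)$. As $R$ is Lipschitz, summation gives the first claim. Next,
\[
R(0)-R(y)=\frac12\int_0^1(f(\theta+y)-f(\theta))^2\,\d\theta=\frac{D^2|y|}2+O(y^2),
\]
which gives the expansion and shows that $\varrho(y)<\varrho(0)$ for $y\neq0$. The bound $C/|y|$ holds because $R$ is periodic with mean zero. The last claim follows from these facts and the continuity of $\varrho$.\hfill$\Box$

\section{Distribution of the best order size}\label{S3}
Our main result is the following.

\begin{Theorem}\label{TH1}
Assume {\rm (A1)} and {\rm (A2)}, and let $\lambda_t,\sigma_t$ be as in \eq{lambda}. Then
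\begin{equation}
\frac{\hat x_t-x^*}{\sigma_t}\stackrel{\rm d}{\longrightarrow}\cN\qquad\text{and}\qquad
\frac{\lambda_t\,G_t}{\log t}\stackrel{\P}{\longrightarrow}\frac{\alpha+1}{2(\alpha-1)}.
\end{equation}
\end{Theorem}

\begin{Remark}\rm
If $0<\Var X_1=\varphi''(0)<\infty$, we may take
\begin{equation}\label{eq:fv}
\lambda_t=\frac1\varsigma\sqrt{\frac{3\log t}{2t}},\qquad\text{where}\quad\varsigma^2:=\frac{\varphi''(0)}{\mu^2}\,\Var h(x^*U).
\end{equation}
Then $(t\log t)^{1/4}(\hat x_t-x^*)$ is asymptotically normal with variance $\sqrt{2/3}\,\varsigma x^*/h'(x^*)$, and $G_t/\sqrt{t\log t}\to\varsigma\sqrt{3/2}$ in probability. For stable input, $\varphi(\theta)=\mu\theta+\theta^\alpha$, the scale $\sigma_t$ is of order $t^{-(\alpha-1)/(2\alpha)}(\log t)^{-1/(2\alpha)}$ and $G_t$ is of order $t^{1/\alpha}(\log t)^{1-1/\alpha}$.\hfill$\Diamond$
\end{Remark}

\subsection{Reduction to a random field}
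It is convenient to work with the approximate number of orders, $s=n/x$. Put $s^*:=n/x^*$ and $z(s):=(s-s^*)/N$, and define the grid
\[
\cG:=\left\{s>0\,\middle|\,n/s\in x^*+t^{-2}{\mathbb Z},\ |z(s)|\le\Lambda\right\}.
\]
It has mesh $O(1/t)$ and, for large $t$, at most $t^2$ points. Let
\[
Y(s):=\lambda\int_{(0,n]}f(sy/n)\,\d\tilde T_y,\qquad q(s):=\lambda t\,\big(\cC(n/s)-\cC(x^*)\big).
\]
Uniformly on $\cG$ we have
\begin{equation}\label{eq:q}
n/s-x^*=-(1+o(1))\,\sigma_tz(s),\qquad q(s)=(1+o(1))\,z(s)^2/2.
\end{equation}
Costs will be measured from the baseline $B_t:=KL_t/x^*+t\,\bar h(x^*)$.

\begin{Proposition}\label{Pred}
We have
\begin{equation}\label{eq:red}
\max_{s\in\cG}\big|\lambda(B_t-\cC_t(n/s))-(Y(s)-q(s))\big|\stackrel{\P}{\longrightarrow}0.
\end{equation}
With probability tending to one there is an $\hat s\in\cG$ with $|n/\hat s-\hat x_t|\le t^{-2}$ and $\cC_t(n/\hat s)\le\cC_t(\hat x_t)+C$.
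\end{Proposition}

\noindent{\it Proof.}
Lemma~\ref{Lmax} with $\tau=1/\lambda$ gives $\sup_{y\le2n}|\tilde T_y|=O_\P(\Lambda/\lambda)$. By inversion, $L_t-n=O_\P(\Lambda/\lambda)$. We may thus work on the event $|L_t-n|<y_t:=\Lambda^2/\lambda$, on which $L_t\le2n$.

We first confine $\hat x_t$ to a compact interval $[x_0,x_1]\subset(0,\infty)$. Since $\cC_t(x^*)/t\to\cC(x^*)$ and $\cC_t(x)\ge KL_t/x$, small $x$ are excluded. Let $x\ge x_1\ge2x^*$. By \eq{LT}, the time in $[0,t]$ during which $W^x-W<2x^*$ is at most the increase of $T$ over $(0,2n]\cap\bigcup_k(kx-2x^*,kx]$. This set is covered by $C(n/x_1+1)$ intervals $(i-1,i]$ with integer $i$. For every $A$, the time in question is therefore at most
\[
CA\,(n/x_1+1)+\sum_{i\le\lceil2n\rceil}(T_i-T_{i-1})1_{\{T_i-T_{i-1}>A\}},
\]
a bound that does not involve $x$. Taking first $A$ and then $x_1$ large, the law of large numbers makes it an arbitrarily small fraction of $t$. As $h(2x^*)>h(x^*)=\cC(x^*)$, all $x\ge x_1$ are excluded with probability tending to one.

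Next consider the $O(t^2)$ points $x\in x^*+t^{-2}{\mathbb Z}$ in $[x_0,x_1+1]$. By \eq{LT}, and because $f_x$ has mean zero, the integral in \eq{cost} differs from $\int_{(0,L_t]}f_x(y/x)\,\d\tilde T_y$ by at most $C(1+T_{L_t}-T_{L_t-})$. Apply Lemma~\ref{Lmax} on the interval $(n-y_t,n+y_t]$, with $\tau=y_t^{1/\alpha}$, to the functions $f_x(\cdot/x)$ and to the constant one. It shows that the jump of $T$ at $L_t$, and the effect of replacing the upper limit $L_t$ by $n$, are both $O_\P(t^{1/\alpha^2+o(1)})=o_\P(1/\lambda)$. Hence, uniformly over these $x$,
\begin{equation}\label{eq:exp}
\cC_t(x)=t\,\cC(x)+\frac{K(L_t-n)}x-\int_{(0,n]}f_x(y/x)\,\d\tilde T_y+o_\P(1/\lambda)=t\,\cC(x)+O_\P(\Lambda/\lambda),
\end{equation}
where the last step is Lemma~\ref{Lmax} with $\tau=1/\lambda$.

Let $x'$ be the smallest of these points with $x'\ge\hat x_t$. For $y\le2n$ we have $x'\lceil y/x'\rceil\le\hat x_t\lceil y/\hat x_t\rceil+C/t$. As $h$ is nondecreasing and locally Lipschitz, it follows that $\cC_t(x')\le\cC_t(\hat x_t)+C\le\cC_t(x^*)+C$. Now \eq{exp} yields $x'-x^*=O_\P(\sigma_t\sqrt\Lambda)$, so $\hat s:=n/x'$ belongs to $\cG$ with probability tending to one.

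Finally, if $n/x\in\cG$, then $\sup|f_x-f|$ and $|1/x-1/x^*|$ are $O(\sigma_t\Lambda)$. By Lemma~\ref{Lmax}, replacing $f_x$ by $f$ and $K/x$ by $K/x^*$ in \eq{exp} causes an error $O_\P(\sigma_t\Lambda^2/\lambda)=o_\P(1/\lambda)$. This proves \eq{red}.\hfill$\Box$

\subsection{Maxima of random fields}
The next lemma is a version of the Lindeberg argument with a smoothed maximum \cite{Ch,CCK}.

\begin{Lemma}\label{Llin}
Let $\xi,\xi'$ be centered infinitely divisible vectors of the same dimension, at most $t^2$, whose L\'evy measures $\nu,\nu'$ have bounded support. Suppose that their covariance matrices differ by $o(\Lambda^{-2})$, uniformly in the entries, and that $\int\|u\|_\infty^3(\nu+\nu')(\d u)=o(\Lambda^{-4})$. Let $\Theta(u)$ be the vector of maxima of $u_i+e_i$ over a fixed number of index sets, where the $e_i$ are deterministic. Let $\phi$ and its derivatives up to order three be bounded by a fixed constant. Then $\E\,\phi(\Theta(\xi))-\E\,\phi(\Theta(\xi'))\to0$, uniformly in $\phi$, the $e_i$ and the index sets.
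\end{Lemma}

\noindent{\it Proof.}
Replace each maximum by $\Lambda^{-2}\log\sum_i\exp(\Lambda^2(u_i+e_i))$, which changes it by $O(1/\Lambda)$. Then $\phi\circ\Theta$ becomes a function $\tilde\phi$ whose absolute partial derivatives of order $k\in\{1,2,3\}$ have sum $O(\Lambda^{2(k-1)})$. Embed $\xi,\xi'$ at time one in independent L\'evy processes. The derivative of $\E\,\tilde\phi(\xi_y+\xi'_{1-y})$ in $y$ is the expected difference of the two generators applied to $\tilde\phi$. By Taylor's formula this is $O(\Lambda^2)\,o(\Lambda^{-2})+O(\Lambda^4)\,o(\Lambda^{-4})=o(1)$.\hfill$\Box$

\medskip

We say that a random field $Z$ on $\cG$ has {\em Poisson peaks at level} $b$ (where $b$ depends on $t$ and may be random) if the following two properties hold.
\begin{enumerate}
\item[(P1)] For disjoint compact intervals $I_1,\ldots,I_d$ of positive length and real $w_1,\ldots,w_d$,
\[
\P\Big(\max_{s\in\cG,\,z(s)\in I_l}Z(s)\le b+w_l\text{ for all }l\Big)\to\exp\Big(-\sum_l|I_l|\,e^{-w_l}\Big).
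\]
\item[(P2)] For real $w$, $\lim_{A\to\infty}\limsup_t\P\big(Z(s)-z(s)^2/4>b+w\text{ for some }s\in\cG\text{ with }|z(s)|\ge A\big)=0$.
\end{enumerate}
Fix $z_0\in{\mathbb R}$. Let $M^-(Z)$ and $M^+(Z)$ be the maxima of $Z-q$ over the points of $\cG$ with $z(s)\le z_0$ and $z(s)>z_0$, respectively.

\begin{Lemma}\label{Lpar}
If $Z$ has Poisson peaks at level $b$, then $(M^-(Z)-b,M^+(Z)-b)$ converges in distribution to a pair of independent variables with distribution functions
\[
\exp\big(-\sqrt{2\pi}\,\P(\cN\le z_0)\,e^{-w}\big)\quad\text{and}\quad\exp\big(-\sqrt{2\pi}\,\P(\cN>z_0)\,e^{-w}\big).
\]
The first of these variables is the larger one with probability $\P(\cN\le z_0)$, and this event is independent of their maximum.
\end{Lemma}

\noindent{\it Proof.}
By (P2) and \eq{q} we may restrict to $|z|\le A$, with an error in probability that vanishes as $A\to\infty$. Divide $[-A,A]$ into short compact intervals separated by gaps of small total length, one of which contains $z_0$. By (P1) the gaps contribute with small probability. On the intervals, bound $q$ above and below by constants and apply (P1). The resulting exponents are Riemann sums for the integrals of $e^{-w-z^2/2}$ on either side of $z_0$. The last assertion is the usual property of the minimum of two independent exponential variables, after the transformation $w\mapsto e^{-w}$.\hfill$\Box$

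\medskip

The core of the argument is the following result, which is proved in Section~\ref{S4}.

\begin{Proposition}\label{Ppeak}
Let $t\to\infty$ along a sequence. Let $a_1,\ldots,a_J>0$ be deterministic weights, depending on $t$, such that
\begin{equation}\label{eq:weights}
J+\sum_ja_j\le\Lambda^{14},\qquad\sum_jH(a_j)\sim\Lambda,\qquad\sum_ja_j^2=o(\Lambda^2),\qquad\sum_{j:\,a_j\le1}a_j^2\ge c\Lambda.
\end{equation}
Let $v_1,\ldots,v_J$ be independent and uniform on $(0,1)$. Then $Z(s):=\sum_ja_jf(sv_j)$ has Poisson peaks at a random level $b=\sum_ja_j\kappa'(a_j)+o(\Lambda)$.
\end{Proposition}

The second condition in \eq{weights} equates a relative entropy to the logarithm of the number of trials, as in the random energy model \cite{Der}. It is this condition that dictates the choice of $\lambda$.

\subsection{Proof of Theorem~\ref{TH1}}
The field $Y(s)$ is the compensated sum of $af(sv)$ over the points $(a,v)$ of a Poisson process with intensity $\Pi_t(\d a)\,\d v$ on $(0,\infty)\times(0,1)$. Put $\omega:=\Lambda^{-6}$. Obtain $\Pi'_t$ from $\Pi_t$ by replacing its restriction to $(0,\omega]$ by an atom at $\omega$ with the same second moment. Let $Y'$ be the corresponding field, built from the same points with $a>\omega$. The parts of $Y$ and $Y'$ that come from $a\le\omega$ have equal covariances, and their L\'evy measures have third moments $O(\omega\Lambda)$ by Lemma~\ref{Ltaub}. So Lemma~\ref{Llin} applies to them, conditionally on the points with $a>\omega$.

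By Lemma~\ref{Ltaub}, $\int(1+a)\,\Pi'_t(\d a)=O(\Lambda^{13})$. Hence $Y'$ involves finitely many points $(a_j,v_j)$, the $v_j$ being independent and uniform given the $a_j$. Since $\int_0^1f(sv)\,\d v=O(1/t)$, we have $Y'(s)=\sum_ja_jf(sv_j)+o(1)$ uniformly on $\cG$.

We check \eq{weights}. Lemma~\ref{Ltaub} remains true for $\Pi'_t$, because $g(a)/a^2$ converges as $a\downarrow0$. For a test function $g$, the sum of $g(a_j)$ over $a_j\le A$ has variance $O(\Lambda)$. The sum of $a_j$ over $a_j>A$ has mean at most $CA^{1-\alpha}\Lambda$ for large $t$. Consequently $\Lambda^{-1}\sum_jg(a_j)\to\langle g\rangle/\langle H\rangle$ in probability. Likewise,
\[
\sum_ja_j^2\le\sum_{a_j\le A}a_j^2+\Big(\sum_{a_j>A}a_j\Big)^2
\]
shows that $\sum_ja_j^2=o_\P(\Lambda^2)$. Thus \eq{weights} holds in probability, and $\Lambda^{-1}\sum_ja_j\kappa'(a_j)\to\alpha/(\alpha-1)$ in probability.

Every sequence $t\to\infty$ has a subsequence along which these relations hold almost surely. Along it we apply Proposition~\ref{Ppeak} and Lemma~\ref{Lpar} conditionally on the weights. We obtain
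\begin{equation}\label{eq:MM}
M^-(Y')-M^+(Y')\stackrel{\rm d}{\longrightarrow}\Delta,\qquad\frac{M^\pm(Y')}\Lambda\stackrel{\P}{\longrightarrow}\frac\alpha{\alpha-1},
\end{equation}
where $\Delta$ has a continuous distribution and $\P(\Delta>0)=\P(\cN\le z_0)$. These statements no longer involve the random level $b$, and Lemma~\ref{Llin} transfers them to $Y$.

By Proposition~\ref{Pred}, the point $\hat s$ maximizes $Y-q$ on $\cG$ up to $o_\P(1)$, and
\begin{equation}\label{eq:value}
\lambda\,(B_t-\cC_t(\hat x_t))=\max(M^-(Y),M^+(Y))+o_\P(1).
\end{equation}
As $\Delta$ has no atom at zero, the events $\{z(\hat s)\le z_0\}$ and $\{M^-(Y)>M^+(Y)\}$ differ by a set of vanishing probability. Hence $z(\hat s)\to\cN$ in distribution, and \eq{q} gives the first assertion.

For the second, \eq{red} gives $\lambda(B_t-\cC_t(x^*))=Y(s^*)+o_\P(1)$. Lemma~\ref{Lmax} with $d=1$ and $\tau=A/\lambda$ yields $\limsup\E|Y(s^*)|/\Lambda\le CA^{1-\alpha}$ for every $A$, so $Y(s^*)=o_\P(\Lambda)$. Therefore $\lambda G_t/\Lambda\to\alpha/(\alpha-1)$ in probability, and \eq{orders} completes the proof.\hfill$\Box$

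\section{Peaks of a sum of sawtooth functions}\label{S4}
In this section we prove Proposition~\ref{Ppeak}. We first show that the supremum over a short interval has a locally exponential tail, without computing that tail. We then count high intervals by the method of moments. As in work on random trigonometric polynomials \cite{CN}, this requires a separate treatment of points that satisfy an approximate integer relation.

Write
\[
S:=\{j\,|\,a_j\le1\},\qquad p_j:=e^{a_jf-\kappa(a_j)},\qquad u_0:=\sum_ja_j\kappa'(a_j),\qquad\kappa_\Sigma:=\sum_j\kappa(a_j).
\]
Each $p_j$ is a probability density on the circle ${\mathbb R}/{\mathbb Z}$. For $j\in S$ it lies between $c$ and $C$, and has total variation $O(a_j)$. Since $H\ge0$, and $H(a)\ge ca^2$ on $[0,1]$, we have $c\Lambda\le\sum_Sa_j^2\le C\Lambda$. Put
\[
\varepsilon:=\frac{|u_0-\kappa_\Sigma-\Lambda|+(\sum_ja_j^2)^{1/2}}\Lambda,\qquad\ell:=\sqrt\varepsilon,\qquad\eta:=\Lambda^{-15}.
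\]
By \eq{weights}, $\varepsilon\to0$ and $\varepsilon\Lambda\ge c\sqrt\Lambda$. A factor $e^{-c\ell\Lambda}$ therefore absorbs every factor $e^{O(\varepsilon\Lambda)}$, and in particular every power of $\Lambda$. We call a level $u$ {\em admissible} if $u\ge u_0-O(\varepsilon\Lambda)$. For such a level, $e^{\kappa_\Sigma-u}\le e^{O(\varepsilon\Lambda)}/N$.

By \eq{one}, for large $t$,
\begin{equation}\label{eq:width}
Z(s)>u\quad\text{implies}\quad Z>u-1\text{ on }[s-\eta,s].
\end{equation}

\subsection{A single short interval}
Fix $\bar v\in(0,1]^J$ and let $\theta_1,\ldots,\theta_J$ be independent and uniform on the circle. The process $\bar Z(y):=\sum_ja_jf(\theta_j+y\bar v_j)$ is stationary and also satisfies \eq{width}. Define
\[
F(l,u):=\P\Big(\sup_{0\le y\le l}\bar Z(y)>u\Big).
\]
All estimates in this subsection are uniform in $\bar v$.

Let $\P_y$ be the measure with density $e^{\bar Z(y)-\kappa_\Sigma}$. Under it the $\theta_j$ are independent with densities $p_j(\cdot+y\bar v_j)$. By \eq{width} and Fubini's theorem, for every event $E$,
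\begin{equation}\label{eq:tilt}
\P\Big(\sup_{[0,l]}\bar Z>u,\ E\Big)\le\frac1\eta\int_{-\eta}^l\P(\bar Z(y)>u-1,\ E)\,\d y\le\frac{e^{\kappa_\Sigma-u+1}}\eta\int_{-\eta}^l\P_y(E)\,\d y.
\end{equation}

\begin{Lemma}\label{Lratio}
Uniformly in $l\le2\ell$, admissible $u$ and bounded $w$,
\[
F(l,u+w)=e^{-w+o(1)}F(l,u)+O(e^{-c\ell\Lambda}/N).
\]
\end{Lemma}

\noindent{\it Proof.}
We construct a map that raises $\bar Z$ by about $w$ and multiplies volumes by about $e^{-w}$. Fix a smooth function $g\ge0$ on the circle that vanishes near $0$ and has $\int gf'>0$. Put $V:=\sum_Sa_j^2\int gf'p_j$, which is of order $\Lambda$, and
\[
A_1:=\frac1V\sum_{j\in S}a_j^2\,g(\theta_j)f'(\theta_j),\qquad A_2:=-\frac1V\sum_{j\in S}a_j\,g'(\theta_j).
\]
Both have mean one under $\P_0$; for $A_2$ this follows from $\int g'p_j=-a_j\int gf'p_j$. For $|y|\le2\ell$ and $j\in S$ we have $\int|p_j(\cdot+y\bar v_j)-p_j|\le Ca_j\ell$, so the means under $\P_y$ are $1+O(\ell)$. The summands of $A_1$ and $A_2$ are $O(a_j/\Lambda)$. Let $\Omega$ be the event that $|A_1-1|\le\sqrt\ell$ and $|A_2-1|\le\sqrt\ell$. Hoeffding's inequality gives $\P_y(\Omega^c)\le4e^{-c\ell\Lambda}$, and hence \eq{tilt} gives
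\[
\P\Big(\sup_{[0,l]}\bar Z>u,\ \Omega^c\Big)=O(e^{-c\ell\Lambda}/N).
\]

Now map $\theta_j$ to $\theta_j+wa_jg(\theta_j)/V$ for $j\in S$, leaving the other coordinates fixed. For large $t$ this is a diffeomorphism of the torus, with Jacobian $\exp(-wA_2+O(1/\Lambda))$. It moves only phases at a fixed positive distance from the discontinuity of $f$. As $\ell\to0$ and $f'$ is uniformly continuous, it changes $\bar Z(y)$ by $wA_1+o(1)$, uniformly in $\theta$ and in $y\in[0,l]$.

On $\Omega$ the supremum thus changes by $w+o(1)$ and the Jacobian is $e^{-w+o(1)}$. Applying this with $w$ increased by a suitable $o(1)$, we get
\[
F(l,u+w)\ge e^{-w+o(1)}F(l,u)-O(e^{-c\ell\Lambda}/N).
\]
The opposite bound follows on replacing $(u,w)$ by $(u+w,-w)$.\hfill$\Box$

\medskip

Define $b_0:=\inf\{u\,|\,F(\ell,u)\le\ell/N\}$. We claim that $b_0=u_0+O(\varepsilon\Lambda)$. The upper bound follows from \eq{tilt}. Under $\P_0$ the variable $\bar Z(0)$ has mean $u_0$ and variance at most $C\varepsilon^2\Lambda^2$. Chebyshev's inequality therefore gives
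\[
F(\ell,u_0-C\varepsilon\Lambda)\ge\tfrac12e^{\kappa_\Sigma-u_0-C\varepsilon\Lambda}=e^{-O(\varepsilon\Lambda)}/N.
\]
By Lemma~\ref{Lratio}, each further decrease of the level by one at least doubles $F$, so that $F$ exceeds $\ell/N$ after $O(\varepsilon\Lambda)$ steps. This proves the claim.

Put $\vartheta:=F(2\ell,b_0)/F(\ell,b_0)-1\in[0,1]$. Lemma~\ref{Lratio} now yields, for bounded $w$,
\begin{equation}\label{eq:F}
F(\ell,b_0+w)\sim e^{-w}\frac\ell N,\qquad F(2\ell,b_0+w)\sim(1+\vartheta)\,e^{-w}\frac\ell N,
\end{equation}
and, by iteration, for all $w\ge0$,
\begin{equation}\label{eq:Ftail}
F(\ell,b_0+w)\le C\big(2^{-w}\ell+e^{-c\ell\Lambda}\big)/N.
\end{equation}

\subsection{Free and resonant tuples}
Let $\delta:=1/\lceil\Lambda^{30}\rceil$ and divide the circle into the {\em cells} $((i-1)\delta,i\delta]$. From now on $\bar v_j:=\delta\lceil v_j/\delta\rceil$, so that $F$, $b_0$ and $\vartheta$ become functions of this random vector. Given $\bar v$, the $v_j$ are independent and uniform on their cells.

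Call $(s_1,\ldots,s_r)$ {\em $Q$-free} if $|\sum_im_is_i|\ge Q$ for all integer vectors $m$ with $0<\|m\|_\infty\le Q$. This property is inherited by subtuples and by smaller values of $Q$. For fixed $r$ and large $t$, moving each point of a $Q$-free tuple by at most $\ell$ leaves it $Q/2$-free.

Fix $k\ge1$; constants may now depend on $k$. Set $Q_k:=\delta^{-k-3}$, and $Q_r:=2Q_{r+1}^2$ for $1\le r<k$. All these numbers are $\Lambda^{O(1)}$. The Erd\H{o}s-Tur\'an-Koksma inequality \cite[Th.~1.21]{DT} states that, for a probability measure on the $r$-torus with Fourier coefficients $\gamma_m$ and any $Q\ge1$, the measure of a box differs from its volume by at most
\[
C_r\Big(Q^{-1}+\sum_{0<\|m\|_\infty\le Q}|\gamma_m|\prod_i\max(1,|m_i|)^{-1}\Big).
\]
Let $r\le k$ and let $(s_1,\ldots,s_r)$ be $Q_k/2$-free. Given $\bar v$, the vector $(s_1v_j,\ldots,s_rv_j)$ modulo one has $|\gamma_m|\le1/(\delta Q_k)$ for $0<\|m\|_\infty\le Q_k/2$, so the above bound is $O(\delta^{k+1})$. Hence, for every product $B$ of $r$ cells,
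\begin{equation}\label{eq:cells}
\P\big((s_1v_j,\ldots,s_rv_j)\in B\,\big|\,\bar v\big)=(1+O(\delta))\,\delta^r.
\end{equation}
On a cell, $p_j$ varies by a factor of at most $e^{Ca_j\delta}$. For such tuples we therefore also have
\begin{equation}\label{eq:mgf}
\E\prod_{i\le r}p_j(s_iv_j)\le e^{C(1+a_j)\delta}.
\end{equation}

A {\em block} is an interval $[s,s+\ell]$ with $s\in s^*+\ell{\mathbb Z}$ and $|z(s)|\le\Lambda+1$. We identify it with its left endpoint and write $Z^\star(s):=\sup_{[s,s+\ell]}Z$. A $k$-tuple of distinct blocks is {\em free} if it is $Q_k$-free, and {\em resonant} otherwise.

\begin{Lemma}\label{Lres}
There are at most $N^{k-1}\Lambda^{O(1)}$ resonant $k$-tuples. For a deterministic admissible level $u$, the sum of $\P(Z^\star(s_i)>u\text{ for all }i\le k)$ over the resonant tuples without adjacent blocks tends to zero.
\end{Lemma}

\noindent{\it Proof.}
Given a resonant tuple, let $r$ be the largest integer such that some $r$ of its points are $Q_r$-free, and label these $s_1,\ldots,s_r$. A single point is $Q_1$-free, being of order $t$, so $1\le r<k$. By maximality, each $s_l$ with $l>r$ satisfies a relation
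\begin{equation}\label{eq:rel}
\Big|m_ls_l+\sum_{i\le r}m_is_i\Big|<Q_{r+1},\qquad0<\|m\|_\infty\le Q_{r+1},
\end{equation}
in which necessarily $m_l\neq0$. Given $s_1,\ldots,s_r$, this leaves $\Lambda^{O(1)}$ choices for $s_l$. So there are at most $N^r\Lambda^{O(1)}$ tuples with a given $r$. It remains to show that each of them without adjacent blocks has probability $O(N^{-r}e^{-c\ell\Lambda})$.

Take $l=r+1$ in \eq{rel}. Some $m_i$ with $i\le r$ is nonzero, say $m_1$. Then $(s_2,\ldots,s_{r+1})$ is $Q_{r+1}$-free. Indeed, suppose it satisfied a relation $m'$, where we set $m_1'=0$. Then $m'_{r+1}\ne0$, and $m'_{r+1}m-m_{r+1}m'$ would be a nonzero relation among $s_1,\ldots,s_r$ that contradicts their $Q_r$-freeness.

By \eq{width} and Fubini's theorem, the probability we seek is at most $\eta^{-r-1}$ times the supremum of $\P(Z(s_i')>u-1\text{ for all }i\le r+1)$ over $s_i'\in[s_i-\eta,s_i+\ell]$. Apply Markov's inequality to the exponential of
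\[
\tfrac12Z(s_1')+\tfrac12Z(s'_{r+1})+\sum_{i=2}^rZ(s_i').
\]
With $P_j:=p_j(s_1'v_j)$, $P_j':=p_j(s'_{r+1}v_j)$ and $\pi_j:=\prod_{i=2}^rp_j(s_i'v_j)$, this bounds the last probability by
\begin{equation}\label{eq:chern}
e^{r(\kappa_\Sigma-u+1)}\prod_j\E\Big[\pi_j\sqrt{P_jP_j'}\Big].
\end{equation}
Now use the identity $2\sqrt{PP'}=P+P'-(\sqrt P-\sqrt{P'})^2$. Both $\E[\pi_jP_j]$ and $\E[\pi_jP_j']$ obey \eq{mgf}. As the blocks are not adjacent, $|s_1'-s'_{r+1}|\ge\ell/2$. For $j\in S$, Lemma~\ref{Lcov} therefore gives
\[
\E\Big[\pi_j\big(P_j^{1/2}-(P_j')^{1/2}\big)^2\Big]\ge ca_j^2\,\E\big(f(s_1'U)-f(s'_{r+1}U)\big)^2\ge ca_j^2\ell.
\]
The product in \eq{chern} is thus at most $\exp(C\delta\sum_j(1+a_j)-c\ell\sum_Sa_j^2)=O(e^{-c\ell\Lambda})$. The factor in front of it is at most $N^{-r}e^{O(\varepsilon\Lambda)}$.\hfill$\Box$

\medskip

We turn to the free tuples. Assume from now on that $\min_j\bar v_j\ge\sqrt\delta$, which fails with probability at most $J\sqrt\delta\to0$.

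\begin{Lemma}\label{Lfree}
Uniformly over such $\bar v$, free tuples, compact intervals $I_i\subset[0,2\ell]$ and real $u_i$,
\[
(1-o(1))\prod_iF(|I_i|,u_i+o(1))\le\P\Big(\sup_{s_i+I_i}Z>u_i\ \forall i\,\Big|\,\bar v\Big)\le(1+o(1))\prod_iF(|I_i|,u_i-o(1)).
\]
\end{Lemma}

\noindent{\it Proof.}
Given $v$, choose points $\theta_{ij}$ independently and uniformly in the cells containing $s_iv_j$ modulo one. By \eq{cells}, their joint density given $\bar v$ is $(1+O(\delta))^J=1+o(1)$. Put $\bar Z_i(y):=\sum_ja_jf(\theta_{ij}+y\bar v_j)$. Up to this density factor, the $\bar Z_i$ are independent copies of $\bar Z$.

For $y\in[0,2\ell]$, the phases $(s_i+y)v_j$ and $\theta_{ij}+y\bar v_j$ differ by at most $2\delta\le2\sqrt\delta\,\bar v_j$ modulo one. Since $\sqrt\delta\sum_ja_j\to0$, the one-sided bound \eq{one} gives
\[
\bar Z_i(y+2\sqrt\delta)-o(1)\le Z(s_i+y)\le\bar Z_i(y-2\sqrt\delta)+o(1).
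\]
Take suprema over $y\in I_i$ and use the stationarity of $\bar Z$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{Ppeak}}
We count each run of high blocks once, through the events
\[
E(s,u):=\{Z^\star(s)>u\ge Z^\star(s+\ell)\}.
\]
The indicator of $E(s,u)$ is that of an exceedance of $u$ on $[s,s+2\ell]$ minus that of an exceedance on $[s+\ell,s+2\ell]$. Multiplying out, Lemma~\ref{Lfree} and \eq{F} give, for free tuples and bounded $w_i$,
\begin{equation}\label{eq:joint}
\P\Big(\bigcap_{i\le k}E(s_i,b_0+w_i)\,\Big|\,\bar v\Big)=\Big(\frac\ell N\Big)^k\Big(\prod_{i\le k}\vartheta e^{-w_i}+o(1)\Big).
\end{equation}
All the levels $b_0+w_i$ exceed one deterministic admissible level. By Lemma~\ref{Lres} and Markov's inequality, the conditional exceedance probabilities of the resonant tuples without adjacent blocks therefore sum to $o_\P(1)$.

We first show that $\vartheta$ is not small. If $Z^\star(s)>b_0$, then $E(s,b_0)$ occurs, or $E(s+\ell,b_0)$ occurs, or both blocks of the resonant pair $(s,s+2\ell)$ exceed $b_0$. Summing conditional probabilities over $\lfloor N/\ell\rfloor$ consecutive blocks gives $1\le2\vartheta+o_\P(1)$. Set
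\[
b:=b_0+\log\max(\vartheta,1/3)=u_0+o(\Lambda).
\]

For intervals $I_l$ as in (P1), let $\zeta_l$ be the number of blocks with $z(s)\in I_l$ for which $E(s,b+w_l)$ occurs. A conditional joint factorial moment of the $\zeta_l$ is a sum over $k$-tuples of distinct blocks. Tuples with adjacent blocks contribute zero, since $E(s,u)$ and $E(s+\ell,u)$ are disjoint. The other resonant tuples contribute $o_\P(1)$. All but a vanishing fraction of the tuples are free, and to those \eq{joint} applies. So the conditional factorial moments converge in probability to those of independent Poisson variables with means $|I_l|e^{-w_l}$. The method of moments, applied along almost surely convergent subsequences, yields
\[
\P(\zeta_1=\cdots=\zeta_d=0)\to\exp\Big(-\sum_l|I_l|\,e^{-w_l}\Big).
\]
The events $\{\zeta_l=0\}$ and $\{\sup_{z(s)\in I_l}Z(s)\le b+w_l\}$ can differ only if one of a bounded number of blocks at the ends of $I_l$ is high, which has probability $O(\ell/N)$. By \eq{one}, the maximum over the grid points with $z(s)\in I_l$ lies between this supremum and the supremum over a slightly shorter interval minus $o(1)$. This proves (P1).

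Lemma~\ref{Lfree} with $k=1$ gives $\P(Z^\star(s)>u\,|\,\bar v)\le2F(\ell,u-1)$. Summing \eq{Ftail} over the blocks bounds the probability in (P2), for fixed $w$ and large $A$, by $C\int_{|z|\ge A-1}2^{-z^2/4}\,\d z+o(1)$. This proves (P2).\hfill$\Box$

\section{Gumbel limit theorem for the minimal cost}\label{S5}
The level of the peaks was so far identified only to first order. If the input has slightly more than two moments, it can be determined up to $o(1)$. Recall that $B_t=KL_t/x^*+t\,\bar h(x^*)$ and $D=h(x^*)-h(0)$.

\begin{Theorem}\label{TH2}
Assume {\rm (A2)}, $\Var X_1>0$ and $\E|X_1|^p<\infty$ for some $p>2$. Let $\lambda_t$ and $\varsigma$ be given by \eq{fv}, and put
\[
b_t:=\frac32\log t+\frac14\log\Big(\frac32\log t\Big)+\log\left(\frac{\mu D^2}{4(x^*)^2\,\Var h(x^*U)}\sqrt{\frac{\varsigma x^*}{h'(x^*)}}\,\right).
\]
Then, for all real $z$ and $w$,
\[
\P\left(\frac{\hat x_t-x^*}{\sigma_t}\le z,\ \ \lambda_t\Big(B_t-\min_{x>0}\cC_t(x)\Big)-b_t\le w\right)\to\P(\cN\le z)\,\exp(-e^{-w}).
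\]
\end{Theorem}

\noindent{\it Proof.}
The variable $T_1$ is bounded by the first passage time of the random walk $\{X_k\}_{k\in{\mathbb N}}$ below $-1$, which has a finite $p$-th moment \cite[Ch.~3]{Gut}. Hence $\int w^p\,\Pi(\d w)<\infty$. With $\omega=\Lambda^{-6}$ as before,
\[
\int_{a>\omega}(1+a+a^2)\,\Pi_t(\d a)\le C\omega^{-p}n\lambda^p=O(t^{-c}).
\]
The points with $a>\omega$ and their compensator may thus be dropped from $Y$.

Put $d_t:=(\frac32\log t)^{1/2}$ and recall that $\Var T_1=\varphi''(0)/\mu^3$. By Lemma~\ref{Lcov}, the remaining field has covariance $d_t^2\varrho(s-s')/\kappa_2+O(t^{-c})$ on $\cG$. Its L\'evy measure has third moment $O(\omega\Lambda)$. By Lemma~\ref{Llin} we may replace it by $d_t\xi$, where $\xi$ is a continuous, centered, stationary Gaussian process with covariance function $\varrho/\kappa_2$.

This covariance function equals $1-C_0|y|+O(y^2)$ near zero, with $C_0:=D^2/(4\kappa_2)$, and is $O(1/|y|)$ at infinity. Let $\psi(u):=C_0ue^{-u^2/2}/\sqrt{2\pi}$. Pickands' theorems \cite[Ch.~12]{LLR} state that, as $u\to\infty$,
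\begin{equation}\label{eq:pick}
\P\Big(\sup_{[0,1]}\xi>u\Big)\sim\psi(u),\qquad\P\Big(\sup_{[0,y]}\xi\le u\Big)\to e^{-\tau}\quad\text{if }y\,\psi(u)\to\tau\in(0,\infty).
\end{equation}
Let $b:=b_t-\log\sqrt{2\pi}$. Since $N=\mu t^{3/4}(x^*)^{-2}(\varsigma x^*/(h'(x^*)d_t))^{1/2}$, substitution gives $N\psi((b+w)/d_t)\to e^{-w}$.

The supremum of $d_t\xi$ may be replaced by its maximum on the grid. Indeed, $\E(\xi(s)-\xi(s'))^2\le C|s-s'|$, so by Kolmogorov's continuity estimate the oscillation of $\xi$ on each of the at most $t^2$ grid intervals has eighth moment $O(t^{-4})$. Thus \eq{pick} gives (P1) for one interval. Covariances between different intervals are $O(\Lambda/N)$, so Lemma~\ref{Llin} allows us to use independent copies on them, and (P1) follows in general. For large $t$ and all $w\ge0$ we have $\psi((b+w)/d_t)\le e^{-w/2}\psi(b/d_t)$, and a union bound over unit intervals gives (P2).

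So $d_t\xi$ has Poisson peaks at the deterministic level $b$, and the conclusion of Lemma~\ref{Lpar} holds for $Y$. The theorem follows from \eq{value}, the comparison of events made just after it, and \eq{q}.\hfill$\Box$

\section{Consequences for the inventory problem}\label{S6}
Suppose that $\hat x_t$ is adopted for future use. Measured by the long-run average cost, the loss over a period of length $t$ is $t(\cC(\hat x_t)-\cC(x^*))$. By Theorem~\ref{TH1} and Taylor's formula, $\lambda_t$ times this loss converges in distribution to $\cN^2/2$. Dividing by the apparent saving $G_t$, we find under (A1) and (A2) that
\begin{equation}
\log t\cdot\frac{t\,(\cC(\hat x_t)-\cC(x^*))}{G_t}\stackrel{\rm d}{\longrightarrow}\frac{\alpha-1}{\alpha+1}\,\cN^2.
\end{equation}
This limit involves neither $h$ nor $K$, and it depends on the input only through $\alpha$. For every input with finite positive variance it equals $\cN^2/3$.

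It is better to estimate $\mu$ by $L_t/t$ and to substitute this estimate in the equation for $x^*$. The proof of Proposition~\ref{Pred} shows that $L_t/t-\mu=O_\P(\sigma_t^2\log t)$, and the resulting order size has an error of the same order. Up to a logarithm, the error of this simple estimator is thus at most the square of that of $\hat x_t$.

For a linear holding cost $h(y)=h_1y$ all constants can be evaluated. Here $x^*=\sqrt{2\mu K/h_1}$, $D=h_1x^*$ and
\[
\kappa(a)=\log\frac{\sinh(aD/2)}{aD/2}=\sum_{k\ge1}\log\left(1+\Big(\frac{aD}{2\pi k}\Big)^2\right).
\]
For $\alpha<2$ we integrate termwise, using $\int_0^\infty\log(1+y^2)\,y^{-1-\alpha}\,\d y=\pi/(\alpha\sin(\pi\alpha/2))$. The functional equation of the Riemann zeta function then gives
\[
\kappa_\alpha=-\zeta(1-\alpha)\,(2\mu Kh_1)^{\alpha/2},
\]
a formula that also holds for $\alpha=2$, where it reads $\kappa_2=D^2/12$. If the variance is finite, the steady-state mean of $W$ is $\E W_\infty=\varphi''(0)/(2\mu)$, so that $\varsigma^2=h_1K\,\E W_\infty/3$ and
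\begin{equation}
\frac{G_t}{\sqrt{t\log t}}\stackrel{\P}{\longrightarrow}\sqrt{\tfrac12\,h_1K\,\E W_\infty}\,.
\end{equation}
For given cost parameters, the optimal long-run cost $\sqrt{2\mu Kh_1}$ is determined by the spare capacity of the primary system, and the value of hindsight by its mean workload.

\end{document}
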